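\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\Ne}{\mathsf{Ne}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
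\newcommand{\F}{\mathbb{F}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ndeg}{N_{\mathrm{deg}}}
\newcommand{\Nsize}{N_{\mathrm{size}}}
\newcommand{\Ntar}{N_{\mathrm{tar}}}

\title{A Square-Root Law for Experimental Design in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With unlimited data, $O(\log n)$ intervention targets identify any causal graph on $n$ variables. Finite-sample guarantees for such designs are expressed through divergences between interventional distributions, and they leave open how small these divergences can be. We determine the sample complexity when the strength of the causal relations is measured in the known observational distribution. Suppose the variables have bounded alphabets, conditional probabilities are bounded away from zero, in-degrees are at most $d$, and covered edges have a faithfulness margin $\lambda$. Over all adaptive choices of targets and values, the minimax number of interventional samples at confidence $1-\delta$ is $\min\{d,\sqrt n\}\,\lambda^{-2}\log(n/\delta)$, up to polylogarithmic factors. For a fixed margin and no degree bound it is $\Theta(\sqrt n\log(n/\delta))$, attained by intervening on about $\sqrt n$ random variables at a time. We also determine the price of using few targets: with $n^{\alpha}$ distinct targets, $0<\alpha<1/2$, the minimax number of samples is $\exp(\Theta(n^{1-2\alpha}))$. The number of targets needed for a polynomial sample size is therefore of order $\sqrt{n/\log n}$, exponentially more than with unlimited data.
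\end{abstract}

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, and the remaining edges have to be oriented by experiment \citep{verma,spirtes}. The classical theory of intervention design counts targets and assumes that each target reveals its interventional distributions exactly. Its central conclusion is that intervening on many variables at once is exponentially more efficient than intervening on one at a time. A graph separating system, which cuts every unoriented edge, needs only $O(\log n)$ targets, whereas single-variable designs can need $n-1$ \citep{eberhardt,hauser,shanmugam}.

\citet{elahi} count samples instead. In their model the variables are discrete, the observational distribution is known and faithful, and the learner chooses a target and its values before each sample. They fix a separating system and design a track-and-stop algorithm whose expected sample size is asymptotically $\log(1/\delta)/c(\D^*)$ as $\delta\to0$. Here $c(\D^*)$ is a max-min divergence between interventional distributions. \citet{zhou} give a finite-sample bound for a Bayesian method on a separating system, again in terms of interventional divergences. These results do not say how large the divergences are or which targets make them large. In particular, they do not say whether the exponential advantage of large interventions survives when samples are counted.

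The difficulty is that simultaneous interventions interfere. An edge may be strong under the natural distribution of its upstream variables, yet invisible under the distribution produced by the other interventions in the same sample. A lower bound on interventional effects assumes this difficulty away. We assume only that the edges are strong in the observational distribution, and we find how much interference this allows. In the worst case, one sample can test about $\sqrt n$ edges and no more.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Models & Targets & Guarantee\\
\midrule
\citealp{eberhardt} & general & any & $O(\log n)$ targets, infinite data\\
\citealp{greenewald} & trees & single variables & finite samples\\
\citealp{elahi} & discrete & given system & $\delta\to0$, via interventional divergences\\
\citealp{zhou} & discrete & given system & finite samples, via interventional divergences\\
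\citealp{xu} & linear Gaussian & single variables & $\delta\to0$, via interventional divergences\\
This paper & discrete & any & minimax rate, via an observational margin\\
\bottomrule
\end{tabular}
\caption{Guarantees for learning a causal DAG from interventions.}
\label{tab}
\end{table}

Table~\ref{tab} compares our setting with earlier ones. \citet{greenewald} and \citet{xu} intervene on single variables, so interference does not arise. \citet{acharya} learn and test causal models with bounded in-degree by clamping most variables to uniformly random values, at a cost exponential in the degree. Our design for sparse graphs modifies theirs by drawing the values from the observational distribution. The role of covered edges is due to \citet{chickering} and, for intervention design, to \citet{choo}. The exponent $1/2$ has the same origin as the square-root law of covert communication \citep{bash}, from which we take the name. The contributions are as follows.

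\begin{itemize}
\item We show that the minimax sample complexity for in-degree $d$ is $\min\{d,\sqrt n\}\lambda^{-2}\log(n/\delta)$ up to polylogarithmic factors (Theorems~\ref{th:lower} and~\ref{th:upper}). The lower bound allows arbitrary adaptive interventions, and the algorithms are non-adaptive.
\item With no degree bound, interventions on at most $k$ variables, and conditional probabilities at least $\eta\ge(\log n)^2/n$, we obtain the rate $(n/k+\sqrt{n/\eta})\lambda^{-2}\log(n/\delta)$ up to a factor $O(\log^3(1/\lambda))$. Larger interventions stop helping at $k\approx\sqrt{\eta n}$. The upper bound comes from a general result: the effects of all $n$ single-variable interventions can be estimated from about $\sqrt n$ pooled samples, with no sparsity or additivity assumption (Theorem~\ref{th:pool}).
\item We show that every algorithm that uses $m$ distinct targets needs $\exp(\Omega(n/m^2))$ samples, and that this exponent is attained when $m$ is a power of $n$ (Theorem~\ref{th:targets}). Separating systems of logarithmic size thus need $\exp(\Omega(n/\log^2n))$ samples in the worst case, however the samples are allocated.
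\end{itemize}

\section{Problem Formulation}

Let $\D^*$ be a causal DAG on a set $\bV$ of $n\ge2$ variables, with no latent variables. Each variable takes between $2$ and $q$ values. The observational distribution is $P(\bv)=\prod_{V}P(v\mid\pa(V))$, where $\pa(V)$ is the value of the parent set $\Pa(V)$ in $\D^*$. An intervention $do(\bS=\bs)$ \emph{clamps} the variables in its \emph{target} $\bS$ and leaves the others \emph{free}. It returns one sample from
\[
P^{\D^*}_{\bs}(\bv)=\ind{\bv_{\bS}=\bs}\prod_{V\notin\bS}P(v\mid\pa(V)).
\]
An edge $X\to Y$ is \emph{covered} if $\Pa(Y)=\Pa(X)\cup\{X\}$. We measure conditional dependence by
\[
\dep(X,Y\mid\bZ)=\sum_{x,y,\bz}P(x,\bz)\,\big|P(y\mid x,\bz)-P(y\mid\bz)\big|.
\]

\begin{assumption}\label{as}
The distribution $P$ is known to the learner and faithful to $\D^*$, and the following hold.
\begin{enumerate}
\item Positivity: $P(v\mid\pa(V))\ge\eta$ for every variable $V$ and all values.
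\item Margin: $\dep(X,Y\mid\bZ)\ge\lambda$ for every covered edge $X\to Y$ of $\D^*$ and every $\bZ\subseteq\bV\setminus\{X,Y\}$.
\end{enumerate}
\end{assumption}

The margin is a form of strong faithfulness \citep{zhang}, required only of covered edges. A constant margin on all edges would force bounded degrees, by Pinsker's inequality and the chain rule for mutual information. Remark~\ref{rem:all} shows that for small $\lambda$ our lower bounds also hold with the margin imposed on all edges.

\textbf{Minimax Sample Complexity:} An algorithm receives $P$, $\eta$, $\lambda$ and $\delta$. It chooses each intervention from the history and its own randomness, stops after $\tau$ samples, and outputs a DAG. It is \emph{sound} if on every instance under consideration it stops and outputs $\D^*$ with probability at least $1-\delta$. We study the infimum over sound algorithms of the worst-case value of $\E[\tau]$ under Assumption~\ref{as}, in three settings:
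\begin{itemize}
\item $\Nsize(n,k)$: the DAG is arbitrary and each target has at most $k$ variables;
\item $\Ndeg(n,d)$: the in-degrees are at most $d$ and the interventions are arbitrary;
\item $\Ntar(n,m)$: the DAG is arbitrary and each run uses at most $m$ distinct targets. These may be chosen adaptively, and their values may change with every sample.
\end{itemize}
Throughout, $q\ge16$ is fixed, $0<\eta\le2^{-9}$, and $0<\lambda,\delta\le1/4$. Smaller alphabets, and larger $\eta$ or $\lambda$, give smaller classes, so the upper bounds cover them too. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $q$ unless stated otherwise.

\section{Preliminaries}

We collect the standard facts used below.

\textbf{Markov Equivalence and Faithfulness:} A v-structure is a configuration $Y\to X\leftarrow Z$ with $Y,Z$ non-adjacent. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures \citep{verma}. By faithfulness, $P$ determines the equivalence class $[\C]$ of $\D^*$. Two vertices outside $\bZ$ are $d$-connected given $\bZ$ exactly when they are joined by a walk on which every collider is in $\bZ$ and every non-collider is outside $\bZ$ \citep{shachter}. For any DAG on binary variables, Lebesgue-almost every choice of conditional probabilities is faithful \citep{meek}.

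\textbf{Randomized Values:} Let $\mu_V$ be the uniform distribution on the values of $V$. If the variables in $\bS$ are clamped to independent uniform values, the sample has law
\[
Q_{\bS}(\bv)=P(\bv)\prod_{V\in\bS}\frac{\mu_V(v)}{P(v\mid\pa(V))}.
\]
We write $Q_X$ for $Q_{\{X\}}$.

\textbf{Concentration:} Suppose a random variable has absolute value and second moment at most $K$. By Bernstein's inequality, for $\epsilon\le1$ the average of $\lceil CK\epsilon^{-2}\log(2/\delta)\rceil$ independent copies is within $\epsilon$ of the mean with probability at least $1-\delta$. By Chernoff's inequality, a binomial variable with mean at most $a$ falls $x$ or more below its mean with probability at most $e^{-x^2/(2a)}$.

\section{Algorithm Initialization}

The algorithm removes the sinks of $\D^*$ one at a time. This section reduces that task to estimating at most $n^3$ expectations.

\subsection{Finding Candidate Sinks}

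A set $\bA\subseteq\bV$ is \emph{ancestral} if it contains the parents of its members. Let $\D_{\bA}$ be the subgraph of $\D$ induced on $\bA$, and let $\Ne_{\bA}(X)$ be the set of neighbors of $X$ in $\bA$. The next definition adapts the sink criterion of \citet{dor}.

\begin{definition}[Candidate]
A vertex $X\in\bA$ is a candidate in $\bA$ if (i) any two non-adjacent $Y,Z\in\Ne_{\bA}(X)$ form a v-structure $Y\to X\leftarrow Z$, and (ii) there is no v-structure $X\to Y\leftarrow Z$ within $\bA$.
\end{definition}

Candidates can be read off from $[\C]$. For every $\D\in[\C]$, each sink of $\D_{\bA}$ is a candidate. The following lemma is a variant of an argument of \citet{chickering}.

\begin{lemma}\label{lem:sink}
Let $\bA$ be ancestral in $\D^*$, and let $X$ be a candidate that is not a sink of $\D^*_{\bA}$. Then $\D^*$ has a covered edge $X\to Y$ with $Y\in\bA$.
\end{lemma}
\begin{proof}
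Let $Y$ be the first child of $X$ in $\bA$ in a topological order. All parents of $X$ and $Y$ lie in $\bA$. If $Z\to X$, then $Z$ is adjacent to $Y$ by (i), and $Z\to Y$ by acyclicity. If $Z\to Y$ and $Z\ne X$, then $Z$ is adjacent to $X$ by (ii), and $Z\to X$ by the choice of $Y$.
\end{proof}

\subsection{Constructing Test Statistics}

Suppose $\Pa(X)\subseteq\bB\subseteq\bV\setminus\{X\}$. Let $Y\in\bB$ and $\bZ=\bB\setminus\{Y\}$. Let $\sigma(x,y,\bz)$ be the sign of $P(y\mid x,\bz)-P(y\mid\bz)$, and set
\[
\phi_1=\frac12\Big(\sigma(x,y,\bz)-\sum_{y'}P(y'\mid\bz)\sigma(x,y',\bz)\Big),\qquad
\phi_2=\frac12\Big(\sum_{y'}P(y'\mid x,\bz)\sigma(x,y',\bz)-\sigma(x,y,\bz)\Big).
\]
Both functions are known to the learner and take values in $[-1,1]$. The \emph{first score} of $(X,Y,\bB)$ is the mean of $\phi_1$ under the law $P(y,\bz)P(x\mid\pa(X))$. The \emph{second score} is the mean of $\phi_2$ under $Q_X$.

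\begin{lemma}\label{lem:score}
If $Y\notin\Pa(X)$, both scores are zero. If $\Pa(X)=\bB$, both are at least $\dep(X,Y\mid\bZ)/(2q)$.
\end{lemma}
\begin{proof}
The marginal of $Q_X$ on $(X,Y,\bZ)$ is $P(x,y,\bz)\mu_X(x)/P(x\mid\pa(X))$. If $Y\notin\Pa(X)$, the conditional law of $Y$ given $(x,\bz)$ is therefore $P(y\mid x,\bz)$ under $Q_X$, and it is $P(y\mid\bz)$ under the first law. So both means vanish. If $\Pa(X)=\bB$, the first law is $P(x,y,\bz)$ and the first score is $\dep(X,Y\mid\bZ)/2$. The second law is $\mu_X(x)P(y,\bz)$, and the second score is $\frac12\sum\mu_X(x)P(\bz)|P(y\mid x,\bz)-P(y\mid\bz)|$. Now use $\mu_X(x)P(\bz)\ge P(x,\bz)/q$.
\end{proof}

\begin{algorithm}[t]
\small\DontPrintSemicolon
\KwIn{$P$, $\lambda$, an in-degree bound $d$ (possibly $n$), and an estimator of one of the two scores}
$\bA\leftarrow\bV$\;
\While{$\bA\neq\emptyset$}{
  \For{each candidate $X$ in $\bA$ for which $\bB=\Ne_{\bA}(X)$ has size at most $d$}{
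    accept $X$ if the estimated score of $(X,Y,\bB)$ exceeds $\lambda/(4q)$ for every $Y\in\bB$ with $\dep(X,Y\mid\bB\setminus\{Y\})\ge\lambda$\;}
  let $X$ be the accepted vertex of smallest index (report failure if there is none)\;
  declare $\Ne_{\bA}(X)$ to be the parent set of $X$, and remove $X$ from $\bA$\;}
\caption{Sink Removal}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:peel}
There is a list of at most $n^3$ triples $(X,Y,\bB)$ with $|\bB|\le d$, depending only on $\D^*$ and $d$, such that Algorithm~\ref{alg} returns $\D^*$ whenever their scores are estimated within $\lambda/(8q)$.
\end{lemma}
\begin{proof}
Repeatedly deleting the smallest-index sink of $\D^*$ gives $n$ ancestral sets $\bA$. List the triples $(X,Y,\Ne_{\bA}(X))$ with $X\in\bA$, $Y\in\Ne_{\bA}(X)$ and $|\Ne_{\bA}(X)|\le d$ for these sets. Suppose the algorithm has reached one of the sets. By Lemma~\ref{lem:score}, it accepts every sink. Any other candidate $X$ has a covered edge $X\to Y$ in $\bA$ by Lemma~\ref{lem:sink}. This $Y$ passes the dependence threshold by the margin, and its score is zero, so $X$ is not accepted. Hence the algorithm records the correct parents and moves to the next set.
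\end{proof}

\section{Algorithm Design and Analysis}

We begin with the lower bounds that the designs have to match. Write $T_0=\lambda^{-2}\log(n/\delta)$.

\begin{theorem}\label{th:lower}
\emph{(a)} If $\eta\ge(\log n)^2/n$, then for every $k\ge1$,
\[\Nsize(n,k)\ge c\,\big(n/k+\sqrt{n/\eta}\big)\,T_0.\]
\emph{(b)} If $\Delta=\min\{d,\sqrt n\}$ exceeds an absolute constant, then
\[\Ndeg(n,d)\ge c\,\frac{\Delta}{\log^4\Delta}\,T_0.\]
\end{theorem}

The proof is in the supplementary material. The unoriented edges of the hard instances form a matching. Each endpoint carries a noisy parity check of random bits generated upstream. The learner must choose its values before these bits are drawn, so a clamped variable fails its check more often than a free one. An edge is active only while the number of upstream failures stays within its natural fluctuation, which has order $\sqrt{\eta n}$. Every edge is then strong observationally, but an intervention that cuts many more than $\sqrt{\eta n}$ edges switches off the later ones. For part (b), the count must be passed along by variables of small in-degree, which the learner can also clamp. We protect it against such tampering.

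\subsection{The Replay Design}\label{sec:replay}

For each sample, draw $\mathbf u\sim P$. Leave each variable free with probability $1/(d+1)$, independently, and clamp the others to their values in $\mathbf u$. For $|\bB|\le d$, the event that $X$ is free and all of $\bB$ is clamped has a known probability $\pi\ge1/(e(d+1))$. Given this event, $(X,Y,\bZ)$ has law $P(y,\bz)P(x\mid\pa(X))$. The indicator of the event times $\phi_1/\pi$ is thus an unbiased estimate of the first score. Its absolute value and second moment are at most $e(d+1)$.

\subsection{The Pooled Design}

Suppose instead that each variable is clamped with a small probability $p$, to a uniform value. Averaged over the target, every mechanism changes by $O(p)$, and the joint law changes by $O(np^2/\eta)$ in divergence. For $p$ below $\sqrt{\eta/n}$, the sample then serves approximately as a single-variable experiment for each of the clamped variables. We remove the remaining bias by polynomial extrapolation to $p=0$. This device is also used in quantum error mitigation \citep{temme} and in experiments with network interference \citep{cortez}.

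\begin{theorem}\label{th:pool}
Let $0<\epsilon\le1/4$ and $k\ge1$, and put $K=C(n/k+\sqrt{n/\eta})\log^3(1/\epsilon)$. There is a joint law for a target $\bS$ of size at most $k$ and weights $(w_X)_{X\in\bV}$, depending only on $n,k,\eta,\epsilon$, with $|w_X|\le K$, $\E w_X^2\le K$, and the following property. In every causal network whose conditional probabilities are at least $\eta$, a sample $\bv\sim Q_{\bS}$ satisfies
\[
\big|\E[w_X\phi(\bv)]-\E_{Q_X}\phi\big|\le\epsilon/2
\qquad\text{for all $X\in\bV$ and all $\phi$ with $|\phi|\le1$.}
\]
Consequently, any $r$ fixed means $\E_{Q_X}\phi$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from one pool of $O(K\epsilon^{-2}\log(2r/\delta))$ samples.
\end{theorem}

The design and the weights use no knowledge of $P$ or of the graph, and $\phi$ may depend on all $n$ variables. The proof is in Section~\ref{app:pool}.

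\subsection{A Minimax Analysis of the Algorithm}

\begin{theorem}\label{th:upper}
For all $k,d\ge1$,
\[
\Nsize(n,k)\le C\big(n/k+\sqrt{n/\eta}\big)\log^3(1/\lambda)\,T_0,
\qquad
\Ndeg(n,d)\le C\min\big\{d,\ \sqrt{n/\eta}\,\log^3(1/\lambda)\big\}\,T_0.
\]
The bounds are attained by Algorithm~\ref{alg} with a non-adaptive design and a fixed sample size.
\end{theorem}
\begin{proof}
The list in Lemma~\ref{lem:peel} does not depend on the data. It therefore suffices to estimate each of its scores within $\epsilon=\lambda/(8q)$ with failure probability $\delta/n^3$, using the same samples for all of them. Theorem~\ref{th:pool} does this for the second score and gives the first bound. By Bernstein's inequality, the replay design does it for the first score with $CdT_0$ samples. The second bound is the better of this and the first bound with $k=n$.
\end{proof}

For fixed $\eta$ and $\lambda$ and large $n$, Theorems~\ref{th:lower} and~\ref{th:upper} give
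\[
\Nsize(n,k)=\Theta\big((n/k+\sqrt n)\log(n/\delta)\big).
\]
Unrestricted interventions thus improve on single-variable interventions by a factor of order exactly $\sqrt n$.

\begin{remark}
Since $P$ is known, the learner can compute positive $\eta$ and $\lambda$ for which every DAG in $[\C]$ satisfies Assumption~\ref{as}. With these inputs the algorithm is sound over all of $[\C]$, which is the notion used by \citet{elahi}. In our hard instances every member of $[\C]$ satisfies the assumption, so the lower bounds apply to that notion as well.
\end{remark}

\subsection{The Trade-off between Targets and Samples}

The designs above draw a new target for each sample, whereas a separating system reuses a few targets. The next theorem gives the cost of this restriction. It is proved in Section~\ref{app:targets}.

\begin{theorem}\label{th:targets}
Let $\delta=1/4$.
\begin{enumerate}
\item[(a)] For all $n\ge64$ and $m\ge1$, $\ \Ntar(n,m)\ge c\exp(cn/m^2)$. This holds on instances that a single intervention identifies with unlimited data.
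\item[(b)] Fix $\eta$, $\lambda$ and $\alpha>0$. There is $C=C(q,\eta,\lambda,\alpha)$ such that $\Ntar(n,m)\le n^{C}\exp(Cn/m^2)$ whenever $n\ge C$ and $n^\alpha\le m\le n$.
\end{enumerate}
\end{theorem}

In particular, $\log\Ntar(n,\lceil n^\alpha\rceil)=\Theta(n^{1-2\alpha})$ for $0<\alpha<1/2$. A polynomial sample size is achievable with $\lceil\sqrt{n/\log n}\,\rceil$ targets, and it is not achievable with $o(\sqrt{n/\log n})$ targets.

\section{Conclusion}

When samples are counted and edge strength is measured observationally, the worst-case advantage of multi-variable interventions is a factor of $\sqrt n$. Two random designs attain the minimax rate up to polylogarithmic factors, while designs that minimize the number of targets can need nearly exponentially many samples. These are worst-case statements, and the hard networks are engineered. On a particular network a small separating system, or adaptive allocation, may do much better. We leave open the factors $\log^3(1/\lambda)$ and $\log^4\Delta$, and the lower bounds for alphabets with fewer than $16$ values.

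\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2018)]{acharya} J.~Acharya, A.~Bhattacharyya, C.~Daskalakis, and S.~Kandasamy. Learning and testing causal models with interventions. \emph{NeurIPS}, 2018.
\bibitem[Bash et al.(2013)]{bash} B.~Bash, D.~Goeckel, and D.~Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Selected Areas in Communications}, 2013.
\bibitem[Beigi and Nair(2016)]{beigi} S.~Beigi and C.~Nair. Equivalent characterization of reverse Brascamp--Lieb-type inequalities using information measures. \emph{ISIT}, 2016.
\bibitem[Chickering(1995)]{chickering} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. \emph{UAI}, 1995.
\bibitem[Choo et al.(2022)]{choo} D.~Choo, K.~Shiragur, and A.~Bhattacharyya. Verification and search algorithms for causal DAGs. \emph{NeurIPS}, 2022.
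\bibitem[Cortez et al.(2022)]{cortez} M.~Cortez, M.~Eichhorn, and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS}, 2022.
\bibitem[Dor and Tarsi(1992)]{dor} D.~Dor and M.~Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA, 1992.
\bibitem[Eberhardt et al.(2005)]{eberhardt} F.~Eberhardt, C.~Glymour, and R.~Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. \emph{UAI}, 2005.
\bibitem[Elahi et al.(2024)]{elahi} M.~Q. Elahi, L.~Wei, M.~Kocaoglu, and M.~Ghasemi. Adaptive online experimental design for causal discovery. arXiv:2405.11548, 2024.
\bibitem[Greenewald et al.(2019)]{greenewald} K.~Greenewald, D.~Katz, K.~Shanmugam, S.~Magliacane, M.~Kocaoglu, E.~Boix~Adser\`a, and G.~Bresler. Sample efficient active learning of causal trees. \emph{NeurIPS}, 2019.
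\bibitem[Hauser and B\"uhlmann(2014)]{hauser} A.~Hauser and P.~B\"uhlmann. Two optimal strategies for active learning of causal models from interventional data. \emph{Int. J. Approximate Reasoning}, 2014.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Ishai et al.(2006)]{ishai} Y.~Ishai, M.~Prabhakaran, A.~Sahai, and D.~Wagner. Private circuits II: Keeping secrets in tamperable circuits. \emph{EUROCRYPT}, 2006.
\bibitem[Kaufmann et al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem[Meek(1995)]{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Mossel et al.(2013)]{mossel} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{GAFA}, 2013.
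\bibitem[Shachter(1998)]{shachter} R.~Shachter. Bayes-ball: The rational pastime. \emph{UAI}, 1998.
\bibitem[Shanmugam et al.(2015)]{shanmugam} K.~Shanmugam, M.~Kocaoglu, A.~Dimakis, and S.~Vishwanath. Learning causal graphs with small interventions. \emph{NeurIPS}, 2015.
\bibitem[Spirtes et al.(2000)]{spirtes} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
\bibitem[Temme et al.(2017)]{temme} K.~Temme, S.~Bravyi, and J.~Gambetta. Error mitigation for short-depth quantum circuits. \emph{Physical Review Letters}, 2017.
\bibitem[Verma and Pearl(1990)]{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
\bibitem[von Neumann(1956)]{neumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem[Xu and Zhang(2026)]{xu} H.~Xu and C.~Zhang. FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165, 2026.
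\bibitem[Zhang and Spirtes(2003)]{zhang} J.~Zhang and P.~Spirtes. Strong faithfulness and uniform consistency in causal inference. \emph{UAI}, 2003.
\bibitem[Zhou et al.(2024)]{zhou} Z.~Zhou, M.~Q. Elahi, and M.~Kocaoglu. Sample efficient Bayesian learning of causal graphs from interventions. arXiv:2410.20089, 2024.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Supporting Lemmas for Theorem~\ref{th:lower}}

\subsubsection{Supporting Lemmas on Gated Networks}

\begin{definition}[Gated Network]
A gated network is a Bayesian network $\G$ with $b$ disjoint pairs of vertices $\{X_i,Y_i\}$ and gates $G_1,\dots,G_b$ such that:
\begin{enumerate}
\item the two members of a pair have the same parents and the same children;
\item paired variables take four values, the others take two, and all conditional probabilities are at least $16\eta$;
\item $G_i$ is a $\{0,1\}$-valued function of the parents of pair $i$, and $\prob(G_i=1)\ge1/2$ without intervention.
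\end{enumerate}
A gate is open if it equals $1$. An intervention splits a pair if it clamps exactly one member. Its load is the expected number of split pairs whose gate is open.
\end{definition}

We turn a gated network into a discovery problem in three steps.
\begin{enumerate}
\item For each pair and each unpaired vertex, add two new roots whose only children are that pair or that vertex. Call the resulting DAG $\G^+$.
\item Give each vertex of $\G^+$ a \emph{background bit}. These bits are independent of the variables of $\G$. They form a network faithful to $\G^+$ with conditional probabilities in $[1/4,3/4]$, which exists by the theorem of \citet{meek}.
\item Give $X_i$ and $Y_i$ \emph{signal bits} $\xi_i,\zeta_i\in\{\pm1\}$. Given the variables of $\G$ and the background bits, the pairs $(\xi_i,\zeta_i)$ are independent with laws $(1+2\lambda G_i\xi_i\zeta_i)/4$.
\end{enumerate}
Each vertex, with all its bits, is one variable with at most $16$ values. Let $P$ be the joint law. For $\theta\in\{0,1\}^b$, let $\D_\theta$ be $\G^+$ together with the edges $X_i\to Y_i$ for $\theta_i=0$ and $Y_i\to X_i$ for $\theta_i=1$. The number of vertices has at most tripled, and in-degrees have grown by at most three.

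\begin{lemma}\label{lem:valid}
Every $(\D_\theta,P)$ satisfies Assumption~\ref{as}, and $[\C]=\{\D_\theta:\theta\in\{0,1\}^b\}$.
\end{lemma}
\begin{proof}
The law $P$ factorizes over $\D_\theta$. The signal bit at the tail of a pair edge is fair, and the one at the head has conditional law $(1+2\lambda G_i\xi_i\zeta_i)/2\ge1/4$. So all conditional probabilities are at least $16\eta\cdot\frac14\cdot\frac14=\eta$. Every edge of $\G^+$ forms a v-structure with an edge from a new root, and no pair edge lies in a v-structure. This identifies $[\C]$ and shows that only pair edges are covered.

For $\bZ\subseteq\bV\setminus\{X_i,Y_i\}$ we have $\E[\zeta_i\mid\bZ]=0$. Therefore
\[
\dep(X_i,Y_i\mid\bZ)\ge\E[\xi_i\zeta_i]-\E\big[\xi_i\,\E[\zeta_i\mid\bZ]\big]=2\lambda\,\prob(G_i=1)\ge\lambda.
\]
Since $\dep$ is symmetric, this gives the margin.

For faithfulness, let $U,W$ be $d$-connected given $\bZ$ in $\D_\theta$. If they form a pair, they are dependent by the margin. Otherwise take a connecting walk, and consider a maximal stretch of it that stays inside one pair and uses the pair edge. The tail of that edge is not in $\bZ$. Replace the stretch by a single vertex as follows.
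\begin{itemize}
\item If the stretch includes an end of the walk, keep that end vertex.
\item If the vertices just before and after the stretch are both parents of the pair, the stretch contains a collider, which lies in $\bZ$. Keep that vertex.
\item Otherwise keep the tail of the pair edge.
\end{itemize}
The members of a pair have the same parents and children in $\G^+$, so the result is again a connecting walk. Repeating this shows that $U,W$ are $d$-connected given $\bZ$ in $\G^+$. Their background bits are thus dependent given the background bits of $\bZ$. The background bits are independent of all other bits, so $U$ and $W$ are dependent given $\bZ$.
\end{proof}

Under any intervention, the variables of $\G$ have a law that does not depend on $\theta$. Up to a factor free of $\theta$, the likelihood of a sample is
\begin{equation}\label{eq:lik}
\prod_{i\text{ split}}\Big(1+2\lambda G_i\xi_i\zeta_i\,\ind{\text{the clamped member of pair $i$ is the tail in }\D_\theta}\Big).
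\end{equation}
Under a uniform prior on $\theta$, the posterior after any adaptive experiment is therefore a product over the pairs. The posterior of $\theta_i$ changes only in samples where pair $i$ is split and its gate is open.

\begin{lemma}\label{lem:load}
Suppose $b\ge16$ and every permitted intervention has load at most $\Lambda$. Then every sound algorithm satisfies
\[\max_\theta\E_\theta[\tau]\ge c\,\frac{b}{\Lambda\lambda^2}\log\frac b\delta.\]
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly, and assume $\E[\tau]<\infty$. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. The divergence between a fair sign and a sign with mean $\pm2\lambda$ is at most $4\lambda^2$ in either direction. Hence, for every permitted $\bs$,
\[
\sum_i\kl{P_{\bs}^{\D_\theta}}{P_{\bs}^{\D_{\theta^{(i)}}}}\le4\lambda^2\Lambda .
\]
Let $L_i$ be the log-likelihood ratio of $\theta$ to $\theta^{(i)}$ at time $\tau$. Its increments are bounded, so Wald's identity, used as in \citet{kaufmann}, gives $\sum_i\E L_i\le4\lambda^2\Lambda\,\E[\tau]$.

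Let $e_i\le1/2$ be the posterior probability of the less likely value of $\theta_i$ at time $\tau$. By \eqref{eq:lik}, $L_i$ is the posterior log-odds of the true value of $\theta_i$. So
\[
\E[L_i\mid\text{history}]=(1-2e_i)\log\frac{1-e_i}{e_i}\ge0.
\]
The posterior probability of error is at least $1-\prod_i(1-e_i)\ge1-\exp(-\sum_ie_i)$, and its expectation is at most $\delta$. By Markov's inequality, with probability at least $1/2$ it is at most $2\delta\le1/2$, and then $\sum_ie_i\le4\delta$. On this event at least $b/2$ indices have $e_i\le8\delta/b\le1/8$. Thus $\sum_i\E L_i\ge c\,b\log(b/\delta)$.
\end{proof}

\subsubsection{Supporting Lemma on Parity Checks}

\begin{lemma}\label{lem:matrix}
Let $s\ge2$ and $\ell=\lceil400\log_2s\rceil$. There is a matrix $M\in\F_2^{s\times s}$ such that the following hold for all $r\ge\ell$.
\begin{enumerate}
\item[(i)] Every $r\times r$ submatrix has rank at least $0.9r$.
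\item[(ii)] Let $J$ be a set of $r$ columns, $T$ a set of at least $r$ rows, and $a\in\F_2^T$. Let $R$ be uniform on an affine subspace of $\F_2^J$ of dimension at least $0.4r$. Then $M_{T,J}R+a$ has more than $|T|/8$ ones with probability at least $1-e^{-r/240}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $M$ uniformly. If an $r\times r$ submatrix has rank below $0.9r$, then some $t=\lceil r/10\rceil$ of its rows lie in the span of the other $r-t$. This has probability at most $2^{r-t^2}$. There are at most $s^{2r}$ such submatrices, and $\sum_{r\ge\ell}s^{2r}2^{r-r^2/100}\le\sum_{r\ge\ell}2^{-r}<1$. So some $M$ satisfies (i).

We deduce (ii) by an averaging argument of \citet{hoeffding}. For $T'\subseteq T$, let $H(T')$ count the ones of $M_{T,J}R+a$ in $T'$. If $|T'|=r$, the kernel of $M_{T',J}$ has dimension at most $0.1r$. The coordinates in $T'$ are then uniform on an affine space of dimension at least $0.3r$, so at least $0.3r$ of them are independent fair bits. For $u=1/3$ this gives
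\[
\E e^{-uH(T')}\le\big((1+e^{-u})/2\big)^{0.3r}\le\exp\big(0.3r(-u/2+u^2/8)\big).
\]
The quantity $rH(T)/|T|$ is the average of $H(T')$ over all $r$-subsets $T'$, so it satisfies the same bound by convexity. Markov's inequality yields
\[\prob\big(H(T)\le|T|/8\big)\le\exp\big(ur/8+0.3r(-u/2+u^2/8)\big)=e^{-r/240}.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\subsubsection{Unrestricted In-Degree}\label{app:dense}

Let $b=\lfloor n/4\rfloor$, $\beta=32\eta\le1/16$ and $B=2\sqrt{b\beta}$. Take $M$ and $\ell$ from Lemma~\ref{lem:matrix} with $s=2b$. The network $\G$ consists of $b$ pairs in order, and the parents of a vertex are all vertices of earlier pairs. A vertex $u$ holds two bits.
\begin{itemize}
\item Its \emph{key} $R_u$ is a fair bit.
\item Its \emph{check bit} is $\sum_{w\in\Pa(u)}M_{uw}R_w\in\F_2$, flipped independently with probability $\beta$.
\end{itemize}
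Let $E_u=1$ if the check bit differs from this sum, and $E_u=0$ otherwise. Define
\[
W_j=\sum_{u\text{ in pairs }1,\dots,j}(E_u-\beta),\qquad G_i=\ind{|W_j|\le B\text{ for all }j<i}.
\]
Without intervention, Kolmogorov's maximal inequality gives $\prob(G_i=0)\le2b\beta/B^2=1/2$. The conditional probabilities are at least $\beta/2=16\eta$. So $\G$ is a gated network. The resulting instance has $4b$ variables, and we add isolated fair bits to reach $n$.

\begin{lemma}\label{lem:tail}
Let $r\ge r_0:=\max\{\ell,\lceil64B\rceil\}$ be an integer. If an intervention splits at least $2r$ of the pairs before pair $i$, then under this intervention
\[\prob(G_i=1)\le e^{-r/240}+e^{-r^2/(1024B^2)}.\]
\end{lemma}
\begin{proof}
Let $j$ be the index of the $r$th split pair, and let $J$ consist of the free members of the first $r$ split pairs. Let $T$ be the set of all clamped vertices in pairs $j+1,\dots,i-1$, so that $|T|\ge r$. Condition on the keys outside $J$. Then $R_J$ is uniform, and $(E_u)_{u\in T}=M_{T,J}R_J+a$ for a fixed vector $a$. By Lemma~\ref{lem:matrix}(ii), except with probability $e^{-r/240}$,
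\[\sum_{u\in T}(E_u-\beta)\ge|T|/16\ge r/16.\]
If also $G_i=1$, then $W_{i-1}-W_j\le2B\le r/32$. The free vertices in pairs $j+1,\dots,i-1$ must then contribute at most $-r/32$ to this difference. Their $E_u$ are independent Bernoulli$(\beta)$ variables with total mean at most $B^2/2$. Chernoff's inequality gives the second term.
\end{proof}

Summing over the split pairs in order, every intervention has load at most
\[
2r_0+2\sum_{r\ge r_0}\big(e^{-r/240}+e^{-r^2/(1024B^2)}\big)\le C\big(\sqrt{\eta n}+\log n\big).
\]
The load is also at most the size of the target. The hypothesis $(\log n)^2/n\le\eta\le2^{-9}$ implies $b\ge16$ and allows $\Lambda=C\min\{k,\sqrt{\eta n}\}$. Lemma~\ref{lem:load} now proves part (a).\qed

\subsubsection{Bounded In-Degree}

\begin{lemma}\label{lem:sparse}
For every sufficiently large $h$ there is a gated network with $h^2$ pairs, $O(h^2\log h)$ vertices and in-degrees $O(h\log^3h)$, in which every intervention has load $O(h\log h)$.
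\end{lemma}

The construction uses the redundancy scheme of \citet{neumann}. After conditioning on noise, an intervention acts on it like an attack that sets wires of a circuit to constants, as studied by \citet{ishai}.

\begin{proof}
\textbf{Wires:} A \emph{wire} for a Boolean function $F$ of earlier variables is a group of binary vertices, of odd size $\Theta(\log h)$, whose parents are the arguments of $F$. Independently, each vertex copies $F$ with probability $1/2$ and otherwise shows a fair coin. The \emph{value} of the wire is the majority of its vertices. Fix an intervention and condition on all the copying decisions and coins. The value of each wire is then a non-decreasing function of $F$. So it either always equals $F$, and we call the wire \emph{live}, or it is a constant, and we call the wire \emph{stuck}. We use $O(h^2)$ wires. By Hoeffding's inequality, we can choose their size so that without intervention all are live with probability at least $3/4$.

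\textbf{The Network:} Take $M$ and $\ell$ from Lemma~\ref{lem:matrix} with $s=2h$, and put $r=2\ell\le h$ and $\beta=1/16$. Both $2^{-0.9\ell}$ and $e^{-r/240}$ are at most $h^{-4}$. Arrange the pairs in $h$ rows and $h$ columns, and index the paired vertices of each row by $u\in[2h]$. The rows are generated in order. Row $g$ produces a vector $Z_g\in\F_2^r$, and we write $\kappa_g=Z_1+\dots+Z_{g-1}$. Row $g$ has four parts.
\begin{enumerate}
\item \emph{Paired vertices.} Vertex $u$ has a fair key $R_{g,u}$ and a check bit equal to $M_{u,[r]}\kappa_g$, flipped independently with probability $\beta$. Let $E_g$ be the number of check bits in the row that differ from $M_{u,[r]}\kappa_g$.
\item \emph{Hash.} There are $r$ wires for the bits of $M_{[r],[2h]}R_g$. Their values form $Z_g$. The row is \emph{honest} if $Z_g=M_{[r],[2h]}R_g$.
\item \emph{Report.} For each of the $O(\log h)$ binary digits $e$ of $E_g$, there are $r$ wires for the bits of $(e,\dots,e)+\kappa_g$. The report is \emph{valid} if, for each digit, adding $\kappa_g$ to the $r$ wire values gives a vector with equal entries. These entries are then the digits of the \emph{reported count} $\hat E_g$.
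\item \emph{Tags.} For each $u$ there is a wire for $R_{g,u}\cdot\ind{\text{row $g$ is honest}}$.
\end{enumerate}
The gate of the pair in row $g$ and column $j$ is open if the following hold for every $g'<g$:
\begin{enumerate}
\item[(G1)] the report of row $g'$ is valid, and $\big|\sum_{i\le g'}(\hat E_i-2h\beta)\big|\le h$;
\item[(G2)] for both paired vertices in row $g'$ and column $j$, the value of the tag equals the key.
\end{enumerate}
The parents of this pair are all earlier hash and report wires, and the earlier pairs of column $j$ with their tags. Every wire of row $g$ has all paired vertices of that row as parents, along with the hash wires it needs. The members of a pair thus have the same parents and children, and the bounds on size and in-degree follow by counting. All conditional probabilities are at least $1/32\ge16\eta$. Without intervention, Kolmogorov's inequality keeps all partial sums of $E_i-2h\beta$ in $[-h,h]$ with probability at least $7/8$. If in addition all wires are live, all gates are open. So this is a gated network.

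\textbf{The Load:} Fix an intervention and condition on the noise in the wires. The free keys and their check-bit flips remain independent. Each $Z_g$ is an affine function of the free keys in row $g$ alone. Hence $Z_g$ and $\kappa_g$ are uniform on affine subspaces, and the dimension for $\kappa_g$ is at least the dimension for any $Z_{g'}$ with $g'<g$.

Call a row \emph{busy} if it has at least $\ell$ split pairs, and hence at least $\ell$ free keys. The other rows contribute at most $h\ell$ to the load. Let $g_0$ be the first busy row with at least $\ell$ live hash wires, with $g_0=\infty$ if there is none. Row $g_0$ contributes at most $h$.

\emph{Busy rows before $g_0$.} Such a row has at least $\ell$ stuck hash wires. By Lemma~\ref{lem:matrix}(i), it is honest with probability at most $2^{-0.9\ell}$. So all these rows are dishonest except with probability $h^{-3}$. In that case each of their tags takes a predetermined value, namely $0$ if it is live and its constant if it is stuck. Fix a column and list its split pairs in these rows. By (G2), the gate of the $i$th pair can then be open only if the free keys of the previous $i-1$ pairs equal these predetermined values. This has probability $2^{-(i-1)}$. These rows therefore contribute at most $2h+h^2\cdot h^{-3}$.

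\emph{Rows after $g_0$.} By Lemma~\ref{lem:matrix}(i), the dimension for $Z_{g_0}$ is at least $0.9\ell\ge0.4r$. The same then holds for each $\kappa_g$ with $g>g_0$. Let $t_g$ be the number of clamped paired vertices in row $g$. Except with probability $O(h^{-2})$, the following three statements hold for all $g>g_0$.
\begin{enumerate}
\item[(1)] If the report of row $g$ is valid, then $\hat E_g=E_g$. Indeed, in a valid report any digit with a live wire is correct. A digit whose wires are all stuck permits validity for only two values of $\kappa_g$, which have total probability at most $2h^{-4}$.
\item[(2)] The clamped vertices contribute at least $t_g/16-r$ to $E_g-2h\beta$. This is immediate if $t_g<r$. Otherwise it fails with probability at most $h^{-4}$, by Lemma~\ref{lem:matrix}(ii) applied to $\kappa_g$.
\item[(3)] The free vertices contribute at least $-h\sqrt{\log h}$ to $\sum_{g_0<i\le g}(E_i-2h\beta)$. By Chernoff's inequality this fails with probability at most $h^{-4}$.
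\end{enumerate}
Suppose they hold and some row after $g_0$ has an open gate. Let $g$ be the last such row. Then (G1) and (1)--(3) give
\[
2h\ \ge\sum_{g_0<i<g}(E_i-2h\beta)\ \ge\ \frac1{16}\sum_{g_0<i<g}t_i-hr-h\sqrt{\log h}.
\]
So the rows strictly between $g_0$ and $g$ contain $O(h\log h)$ split pairs, and row $g$ contains at most $h$. The exceptional event adds at most $h^2\cdot O(h^{-2})$ in expectation. The total load is $O(h\log h)$.
\end{proof}

To prove part (b), take $h=\lfloor c\Delta/\log^3\Delta\rfloor$ with $c$ small. The instance built from Lemma~\ref{lem:sparse} then has in-degrees at most $d$ and $n_0=O(h^2\log h)$ variables, with $n_0\le n$. Use $\lfloor n/n_0\rfloor$ disjoint copies of the gated network, and pad the instance with isolated fair bits. The number of pairs and the load both add over copies. Hence $b\ge cn/\log n$ and $b/\Lambda\ge ch/\log h\ge c\Delta/\log^4\Delta$. Lemma~\ref{lem:load} completes the proof.\qed

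\begin{remark}\label{rem:all}
If $\lambda\le c/n^2$, the hard instances can be given the margin on every edge. Code the background bits as signs $\gamma_V$, with $\E[\gamma_V\mid\text{parents}]=\vartheta\sum_{U\to V\text{ in }\G^+}\gamma_U$, where $\vartheta=c'/n^2$ for a small constant $c'$. By induction all correlations are non-negative, so $\E[\gamma_U\gamma_V]\ge\vartheta$ on each edge of $\G^+$. Flipping one background bit changes the joint probability by a factor $1+O(n\vartheta)$, so $|\E[\gamma_U\mid\bZ]|\le Cn\vartheta$ whenever $U\notin\bZ$. Thus $\dep(U,V\mid\bZ)\ge\vartheta-(Cn\vartheta)^2\ge\vartheta/2$. A sufficiently small generic perturbation makes the background network faithful and keeps this above $\vartheta/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:pool}}\label{app:pool}

Let $L=\lceil\log_2(8/\epsilon)\rceil$. If $k<L$, choose a single target uniformly and set $w_X=n\ind{\bS=\{X\}}$. This is unbiased, and $|w_X|$ and $\E w_X^2$ are at most $n\le Ln/k$. From now on assume $k\ge L$.

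\textbf{Dependence on the Rate:} Fix $X$ and $\phi$. For $V\ne X$, put $U_V=\mu_V(v)/P(v\mid\pa(V))-1$, and define the polynomial
\[
g(z)=\E_{Q_X}\Big[\phi\prod_{V\ne X}(1+zU_V)\Big].
\]
Then $g(0)=\E_{Q_X}\phi$. Suppose each variable is placed in $\bS$ independently with probability $p$. Given $X\in\bS$, the sample has law $Q_X\prod_{V\ne X}(1+pU_V)$, so the mean of $\phi$ is $g(p)$.

Under $Q_X$, and given the variables before $V$ in a topological order, $U_V$ has mean zero and second moment at most $1/\eta$. For complex $z$, the conditional mean of $|1+zU_V|^2$ is therefore at most $1+|z|^2/\eta$. Iterated conditioning and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:disc}
|g(z)|\le(1+|z|^2/\eta)^{n/2}\le\sqrt e\qquad\text{for }|z|\le\rho:=\sqrt{\eta/n}.
\end{equation}

\textbf{Extrapolation:} Let $\bar p=\min\{\rho/3,\ k/(12n)\}$ and $p_j=\bar p\,j^2/L^2$ for $j\in[L]$. The Lagrange weights at zero for these nodes are
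\[
a_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad |a_j|=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le2.
\]
On the circle $|z|=\rho$ we have $|p_j/(p_j-z)|\le1/2$. The residue theorem and \eqref{eq:disc} give
\[
\Big|g(0)-\sum_ja_jg(p_j)\Big|=\bigg|\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{g(z)}z\prod_j\frac{p_j}{p_j-z}\,dz\bigg|\le\sqrt e\,2^{-L}\le\frac\epsilon4 .
\]

\textbf{The Design:} Let $H=\sum_{j\le L}1/j$. Choose $j$ with probability $1/(jH)$, and place each variable in $\bS'$ independently with probability $p_j$. Set $\bS=\bS'$ if $|\bS'|\le k$, and $\bS=\emptyset$ otherwise. Define
\[w_X=\frac{a_j\,jH}{p_j}\,\ind{X\in\bS}.\]
With $\bS'$ in place of $\bS$, the mean of $w_X\phi$ would be exactly $\sum_ja_jg(p_j)$. Given $j$ and $X\in\bS'$, the probability that $|\bS'|>k$ is at most $(en\bar p/k)^k\le4^{-L}$. The truncation thus changes the mean by at most $2L4^{-L}\le\epsilon/4$. Finally,
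\[
|w_X|\le\frac{2HL^2}{\bar p},\qquad \E w_X^2\le4H\sum_j\frac j{p_j}=\frac{4H^2L^2}{\bar p}.
\]
Since $H^2=O(L)$, both are at most $K$. The last claim of the theorem follows from Bernstein's inequality and a union bound.\qed

\subsection{Proof of Theorem~\ref{th:targets}}\label{app:targets}

\subsubsection{The Lower Bound}

Use the instance of Section~\ref{app:dense} with $\beta=1/16$, which is valid for every $\eta\le2^{-9}$. Here $b\ge16$ and $r_0=O(\sqrt b)$. One intervention identifies $\theta$ with unlimited data. To see this, take an outcome in which all gates are open, and clamp $X_1,\dots,X_b$ to their values in it. All gates are then open with positive probability, and by \eqref{eq:lik} the signal bits reveal every $\theta_i$.

Let $r=\lfloor b/(4m)\rfloor$. Say that a target \emph{exposes} the first $2r$ pairs that it splits, or all of them if there are fewer. Call a sample \emph{lucky} if some pair that its target splits but does not expose has an open gate. The gates satisfy $G_1\ge G_2\ge\cdots$, so only the first such pair matters. Given any history, a sample is therefore lucky with probability at most
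\[\varepsilon=C\exp(-cn/m^2).\]
For $r\ge r_0$ this follows from Lemma~\ref{lem:tail}, because $B^2\le b$ and $r\le b$. For $r<r_0$ we have $n/m^2=O(1)$, and $C$ can be chosen so that $\varepsilon\ge1$.

Draw $\theta$ uniformly. The probability that a run contains a lucky sample is at most $\varepsilon\,\E[\tau]$. The targets of a run expose at most $2rm\le b/2$ pairs in total. If no sample is lucky, then by \eqref{eq:lik} the orientations of the other pairs are still independent and uniform under the posterior. Soundness gives $3/4\le\varepsilon\,\E[\tau]+2^{-b/2}$, so $\E[\tau]\ge1/(2\varepsilon)$.\qed

\subsubsection{The Upper Bound}

We need to know that an observationally likely event does not become too rare under a typical random target. The next lemma is an inequality of reverse hypercontractive type \citep{mossel} for variables generated in sequence. Its proof follows the entropy and coupling approach to such inequalities \citep{beigi}.

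\begin{lemma}\label{lem:reverse}
Let $0<p<1$. Let $\Pi$ be the law of $(\bS,\bv)$ when each variable is in $\bS$ independently with probability $p$ and $\bv\sim Q_{\bS}$. There is $C_1=C_1(\eta)$ such that, for every family $\mathcal F$ of targets and every event $A$,
\[
\Pi(\bS\in\mathcal F,\ \bv\in A)\ge\big(\Pi(\bS\in\mathcal F)\,P(A)\,e^{-np^2}\big)^{C_1}.
\]
\end{lemma}
\begin{proof}
Assume $\mathcal F$ and $A$ are non-empty. Number the variables in topological order, and let $S_i$ indicate whether variable $i$ is in $\bS$. Let $\nu$ be the law of $\bS$ conditioned on $\mathcal F$, and let $P_A=P(\cdot\mid A)$. We build a coupling $\Gamma$ of $\nu$ and $P_A$ one coordinate at a time.

At step $i$, put $a=\nu(S_i=1\mid S_{<i})$, $t=P_A(\cdot\mid v_{<i})$ and $u=P(\cdot\mid v_{<i})$. Let $\mu$ be the uniform law of variable $i$, and note that $u,\mu\ge\eta$. Under $\Pi$, the bit $S_i$ is Bernoulli$(p)$, and $v_i$ has law $\mu$ if $S_i=1$ and law $u$ otherwise. Under $\Gamma$ we draw $S_i$ as Bernoulli$(a)$. Let $\varepsilon=a+\|t-u\|_1$.
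\begin{itemize}
\item If $\varepsilon\le\eta$, then $t\ge a\mu$ pointwise. Draw $v_i$ from $\mu$ if $S_i=1$, and from $t'=(t-a\mu)/(1-a)$ otherwise. Since $\|t'-u\|_1\le4\varepsilon$, bounding the divergence by the chi-square divergence gives $\kl{t'}{u}\le16\varepsilon^2/\eta$.
\item If $\varepsilon>\eta$, draw $v_i$ from $t$ independently of $S_i$. Both $\kl{t}{\mu}$ and $\kl{t}{u}$ are at most $\log(1/\eta)\le\varepsilon^2\eta^{-2}\log(1/\eta)$.
\end{itemize}
In both cases $v_i$ has law $t$ given the past, so $\Gamma$ has the required marginals. Write $\kl{a}{p}$ for the Bernoulli divergence. Step $i$ contributes at most $\kl{a}{p}+C(\eta)\varepsilon^2$ to $\kl{\Gamma}{\Pi}$. By Pinsker's inequality, $\varepsilon^2\le3p^2+2\,\kl{a}{p}+6\,\kl{t}{u}$. The chain rule, applied to $\Gamma$, $\nu$ and $P_A$, now gives
\[
\kl{\Gamma}{\Pi}\le C_1\Big(np^2+\log\frac1{\Pi(\bS\in\mathcal F)}+\log\frac1{P(A)}\Big).
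\]
Since $\Gamma$ is supported on $\mathcal F\times A$, the left side is at least $-\log\Pi(\mathcal F\times A)$.
\end{proof}

\textbf{The Design:} Let $r=\lceil3/\alpha\rceil$, $s=\lfloor m/r\rfloor$ and $p=1/s$. Draw $r$ independent uniform colorings of $\bV$ with $s$ colors, and use the $rs\le m$ color classes as targets. For each sample, choose one of these targets uniformly and clamp it to uniform values. Output a maximum-likelihood DAG in $[\C]$.

\textbf{Every Covered Edge Has a Good Target:} Let $X\to Y$ be covered in $\D^*$, and let $\bW=\Pa(X)$. Define
\[f(\bw)=\max_{x,x'}\sum_y|P(y\mid x,\bw)-P(y\mid x',\bw)|\le2.\]
Then $\E_Pf\ge\dep(X,Y\mid\bW)\ge\lambda$, so the event $A=\{f(\bW)\ge\lambda/2\}$ has $P(A)\ge\lambda/4$. Put
\[\varrho=\big(p\lambda e^{-np^2}/4\big)^{C_1},\qquad\mathcal F=\{\bS:Q_{\bS}(A)<\varrho\}.\]
Since $\Pi(\mathcal F\times A)<\varrho$, Lemma~\ref{lem:reverse} gives $\Pi(\bS\in\mathcal F)<p$. Call $\bS$ \emph{good} for the edge if $X\in\bS$, $Y\notin\bS$ and $\bS\notin\mathcal F$. Membership in $\mathcal F$ does not depend on whether $X\in\bS$, because $\bW$ contains no descendant of $X$. In one coloring, the class of $X$ is therefore good with probability at least $1-2p$. For large $n$ we have $n^2(2p)^r\le1/8$. So with probability at least $7/8$ every covered edge has a good target, and we condition on this.

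\textbf{Good Targets Separate All Alternatives:} Let $\D\in[\C]$ with $\D\ne\D^*$. Delete common sinks of $\D$ and $\D^*$ for as long as possible. The remaining set $\bA$ is non-empty and ancestral in both DAGs. A sink $X$ of $\D_{\bA}$ is a candidate, and it is not a sink of $\D^*_{\bA}$. By Lemma~\ref{lem:sink}, $\D^*$ has a covered edge $X\to Y$ in $\bA$. With $\bW=\Pa(X)$ as above, all of $\bW\cup\{Y\}$ are neighbors of $X$ in $\bA$, and hence parents of $X$ in $\D$.

Let $\bS$ be good for this edge. Under $\D^*$, randomizing $\bS$ gives $(\bW,X,Y)$ the law $Q_{\bS}(\bw)\mu_X(x)P(y\mid x,\bw)$. Under $\D$ it gives a law of the form $\mu_X(x)Q'(\bw,y)$. For each $\bw$, apply the triangle inequality to the two values of $x$ that define $f(\bw)$. The $L_1$ distance between the two laws is then at least
\[\frac1q\sum_{\bw}Q_{\bS}(\bw)f(\bw)\ge\frac{\varrho\lambda}{2q}.\]
The laws of one target together with its sample, under $\D^*$ and under $\D$, are thus at $L_1$ distance at least $\gamma=\varrho\lambda/(2qm)$. Their Bhattacharyya coefficient is at most $e^{-\gamma^2/8}$. After $N$ samples, the probability that $\D$ has likelihood at least that of $\D^*$ is therefore at most $e^{-N\gamma^2/8}$. Since $|[\C]|\le n!$, taking $N=\lceil8\gamma^{-2}\log(8\,n!)\rceil$ makes the total error probability at most $1/4$. Finally, $1/n\le p\le2r/m$, so $N\le n^C\exp(Cn/m^2)$.\qed

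\end{document}
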